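# ONE-STEP RECURSIONS FOR THE BIAS AND VARIANCE OF THE SEMI-RECURSIVE MULTIVARIATE KERNEL-TYPE REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bias and variance expansions stated by Slama, Slaoui and Fathallah for a kernel regression estimator with two stepsizes. For the linearized error, which is what their argument treats, all cases follow under their assumptions from two scalar recursions. We pass to the estimator itself under three further conditions: the bandwidth exponent $a$ and the exponent $\alpha$ of the denominator's stepsize $(\gamma_n)$ satisfy $ad<\alpha$, $\gamma_n<1$ for $n\ge2$, and the responses seen by the kernel have bounded second moments. Counterexamples show that the theorem is false if any one of these is dropped. The bias constant is also corrected for kernels with nonzero mixed second moments.

*2010 Mathematics Subject Classification.* 62G08, 62L20.

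*Key words and phrases.* Nonparametric regression; Stochastic approximation; Chung's lemma; Moments of a ratio.

## 1. Introduction

Consider independent copies $(X_n,Y_n)$, $n\ge1$, of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with density $g$, and write $f$ for the density of $X$. Fix a measurable function $\varphi$ and a point $x$ with $f(x)>0$. The quantity to be estimated is
$$r_\varphi(x)=\frac{a_\varphi(x)}{f(x)},\qquad\text{where }a_\varphi(s)=\int_{\mathbb R}\varphi(t)g(s,t)\,dt .$$
Given a kernel $\mathbf K$, a bandwidth $(h_n)$ and stepsizes $(\beta_n)$, $(\gamma_n)$, put $W_n=h_n^{-d}\mathbf K((x-X_n)/h_n)$. Starting from zero, define
$$\begin{aligned}a_{\varphi_n}(x)&=(1-\beta_n)a_{\varphi_{n-1}}(x)+\beta_n\varphi(Y_n)W_n,\\ f_n(x)&=(1-\gamma_n)f_{n-1}(x)+\gamma_nW_n .\end{aligned}\tag{1}$$
The semi-recursive estimator is $r_{\varphi_n}(x)=a_{\varphi_n}(x)/f_n(x)$, with the value $0$ when $f_n(x)=0$.

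The denominator was introduced by Mokkadem *et al.* (2009) [9], and the univariate quotient was studied by Slaoui (2016) [11]. The main theorem of Slama *et al.* (2022) [10, Theorem 3.1] gives the bias and variance in the present setting. Their proof takes a lemma on weighted sums and the moments of $f_n$ from [9], repeats the computation for $a_{\varphi_n}$, and treats the covariance separately. This yields the mean and variance of the linearized error
$$D_n(x)=\frac{a_{\varphi_n}(x)-r_\varphi(x)f_n(x)}{f(x)}. \tag{2}$$

We reach the same point without expanding (1) into weighted sums. The two means obey one scalar recursion, the three covariances obey another, and an elementary lemma gives all the limits. This way of treating moments goes back to Chung (1954) [3]; see also Fabian (1967) [6] and, for general stepsizes, Jiang *et al.* (2024) [8]. We prove the version that we use.

It remains to replace $D_n(x)$ by $r_{\varphi_n}(x)-r_\varphi(x)$. This step is asserted in [10] without an estimate, and it can fail under the hypotheses printed there. The theorem therefore cannot be proved word for word. We prove it under the additional Assumption $(A_4)$ below, and show that no part of $(A_4)$ can be deleted.

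Moments of ratios were studied by Collomb (1977) [4] and Doukhan and Lang (2009) [5], and for recursive regression by Amiri *et al.* (2014) [1]. We use the first-order expansion of the ratio that is standard in this literature. There, however, the estimator is a convex combination of the responses, which is no longer so with two stepsizes. As a substitute we use a one-step drift inequality, of the usual Foster–Lyapunov kind, for a negative moment of $f_n(x)$. The only result quoted in the proof of the main theorem is Bernstein's inequality.

## 2. Assumptions and Notations

**Definition 2.1** (Galambos and Seneta (1973) [7]). A positive sequence $(s_n)$ belongs to $\mathcal{GS}(-\theta)$ if $s_{n-1}/s_n=1+\theta/n+o(1/n)$.

Taking logarithms shows that $s_n=n^{-\theta+o(1)}$, and that products and powers act on $\theta$ as they do for $n^{-\theta}$.

**Assumptions:**

$(A_1)$ $\mathbf K\ge0$ is bounded and continuous, with $\int\mathbf K(u)du=1$, $\int u\,\mathbf K(u)du=0$ and $\int|u|^2\mathbf K(u)du<\infty$.

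$(A_2)$ $(\beta_n)\in\mathcal{GS}(-\beta)$, $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(h_n)\in\mathcal{GS}(-a)$, with $\alpha,\beta\in(\frac12,1]$ and $a\in(0,1)$. The following limits exist in $(0,\infty]$ and satisfy
$$\lim n\beta_n>\min\{2a,\tfrac{\beta-ad}2\},\qquad \lim n\gamma_n>\min\{2a,\tfrac{\alpha-ad}2\}.$$

$(A_3)$ $f$ and $a_\varphi$ are bounded and twice differentiable, and their second derivatives are bounded and continuous at $x$. The function $s\mapsto\int\varphi(t)^2g(s,t)dt$ is bounded and continuous at $x$.

$(A_4)$
- (i) $ad<\alpha$.
- (ii) $\gamma_n<1$ for all $n\ge2$.
- (iii) $\sup_n\mathbb E[\varphi(Y_n)^2\mathbf 1_{\{W_n>0\}}]<\infty$.

Assumptions $(A_1)$–$(A_3)$ are those of [10, Theorem 3.1], without its conditions on moments of order greater than two. Condition $(A_4)$(i) is already required in [9]. Condition $(A_4)$(iii) holds if $\mathbb E[\varphi(Y)^2]<\infty$, and it follows from $(A_3)$ if $\mathbf K$ has compact support. If $\mathbf K>0$, it says only that $r_{\varphi_1}(x)$ has a variance.

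We use the following notation:
$$\xi_\beta=\lim\frac1{n\beta_n},\quad \xi_\alpha=\lim\frac1{n\gamma_n},\quad \xi_{\alpha,\beta}=\lim\frac{\gamma_n}{\beta_n},\quad \xi_{\beta,\alpha}=\lim\frac{\beta_n}{\gamma_n},$$
$$R(\mathbf K)=\int\mathbf K^2(u)du,\qquad Lm=\frac12\sum_{i,j=1}^d\frac{\partial^2m}{\partial x_i\partial x_j}(x)\int u_iu_j\mathbf K(u)du .$$
Let $\eta_n=\beta_n$ if $\beta\le\alpha$, and $\eta_n=\gamma_n$ otherwise. Set
$$\nu=\min\{\alpha,\beta\},\quad a^*=\frac{\nu}{d+4},\quad \sigma_n=\sqrt{\eta_nh_n^{-d}},\quad \rho=\min\Big\{2a,\frac{\nu-ad}2\Big\}.$$
For $a\le a^*$, the bias constant is
$$\mathbf M(x)=\frac1{f(x)}\left[\frac{La_\varphi}{1-2a\xi_\beta}-\frac{r_\varphi(x)\,Lf}{1-2a\xi_\alpha}\right].$$
For $a\ge a^*$ and $\beta\le\alpha$, the variance constant is
$$\mathbf\Sigma(x)=\frac{R(\mathbf K)}{f(x)}\left[\frac{\mathbb E[\varphi(Y)^2|X=x]}{2-(\beta-ad)\xi_\beta}-\frac{2r_\varphi^2(x)}{1+\xi_{\beta,\alpha}-(\beta-ad)\xi_\alpha}+\frac{r_\varphi^2(x)\,\xi_{\alpha,\beta}}{2-(\beta-ad)\xi_\alpha}\right],$$
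with $1/\infty=0$. For $a\ge a^*$ and $\alpha<\beta$, it is $\mathbf\Sigma(x)=R(\mathbf K)r_\varphi^2(x)/(2f(x))$.

When $\alpha=\beta$, a formula containing $\mathbf\Sigma(x)$ presupposes, as in [10], that $\xi_{\alpha,\beta}$ exists and is finite.

## 3. Main results on $r_{\varphi_n}$

The first proposition recovers what is computed in the proof of [10, Theorem 3.1], for every $a\in(0,1)$.

**Proposition 3.1.** *(Mean and variance of $D_n$) Suppose that $(A_1)$–$(A_3)$ hold. Then*
$$\mathbb E[D_n(x)]=\begin{cases}h_n^2\,\mathbf M(x)+o(h_n^2)&\text{if }a\le a^*,\\ o(\sigma_n)&\text{if }a>a^*,\end{cases}$$
$$Var[D_n(x)]=\begin{cases}o(h_n^4)&\text{if }a<a^*,\\ \sigma_n^2\,\mathbf\Sigma(x)+o(\sigma_n^2)&\text{if }a\ge a^*.\end{cases}$$

The second controls the linearization in the $L^2$ norm.

**Proposition 3.2.** *(Linearization error) Suppose that $(A_1)$–$(A_4)$ hold. Then, for some $\varepsilon>0$,*
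$$\|r_{\varphi_n}(x)-r_\varphi(x)-D_n(x)\|_2=O(n^{-\rho-\varepsilon}).$$

Together they give the main theorem.

**Theorem 3.1.** *(Bias and variance of $r_{\varphi_n}$) Suppose that $(A_1)$–$(A_4)$ hold.*

*(1) If $a\le\frac{\min(\alpha,\beta)}{d+4}$, then*
$$\mathbb E[r_{\varphi_n}(x)]-r_\varphi(x)=h_n^2\,\mathbf M(x)+o(h_n^2). \tag{3}$$
*If $a>\frac{\min(\alpha,\beta)}{d+4}$, then*
$$\mathbb E[r_{\varphi_n}(x)]-r_\varphi(x)=o\Big(\sqrt{\eta_nh_n^{-d}}\Big). \tag{4}$$

*(2) If $a<\frac{\min(\alpha,\beta)}{d+4}$, then*
$$Var[r_{\varphi_n}(x)]=o(h_n^4). \tag{5}$$
*If $a\ge\frac{\min(\alpha,\beta)}{d+4}$, then*
$$Var[r_{\varphi_n}(x)]=\eta_nh_n^{-d}\,\mathbf\Sigma(x)+o(\eta_nh_n^{-d}). \tag{6}$$

**Remark 3.1.** These are formulas (7)–(10) of [10], up to the following two points.

- The bias printed there keeps only the terms $i=j$ of $L$. This is correct when the mixed second moments of $\mathbf K$ vanish, as they do for product kernels, but $(A_1)$ does not imply it.
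- The variance printed there contains $\xi_\alpha/\xi_\beta$ and its inverse. These may be of the form $0/0$, and are to be read as $\xi_{\beta,\alpha}$ and $\xi_{\alpha,\beta}$. For $\beta\le\alpha$, its last denominator has $\alpha$ in place of $\beta$, which is immaterial because $\xi_{\alpha,\beta}=0$ unless $\alpha=\beta$. For $\alpha<\beta$, we have $\xi_\alpha=\xi_{\beta,\alpha}=0$ and $\xi_{\alpha,\beta}=\infty$, so the printed expression reduces to ours.

### 3.1. Weak pointwise convergence

One more recursion gives the limit theorem [10, Theorem 3.2] under the added condition $\sigma_n\to0$. Assumption $(A_4)$ is not needed here.

**Theorem 3.2.** *Suppose that $(A_1)$–$(A_3)$ hold, that $s\mapsto\int|\varphi(t)|^3g(s,t)dt$ is bounded, and that $\sigma_n\to0$. If $\alpha=\beta$, suppose also that $\xi_{\alpha,\beta}$ exists and is finite.*

*(1) If $\eta_n^{-1}h_n^{d+4}\to c\in[0,\infty)$, then*
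$$\sigma_n^{-1}\big(r_{\varphi_n}(x)-r_\varphi(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(\sqrt c\,\mathbf M(x),\mathbf\Sigma(x)\big),$$
*where the mean is $0$ if $c=0$.*

*(2) If $\eta_n^{-1}h_n^{d+4}\to\infty$, then $h_n^{-2}(r_{\varphi_n}(x)-r_\varphi(x))\to\mathbf M(x)$ in probability.*

## 4. The role of Assumption $(A_4)$

The next proposition is not used in the proof of Theorem 3.1. It explains why the statement in [10] has to be amended.

**Proposition 4.1.** *There are models satisfying all the hypotheses of [10, Theorem 3.1] with the following properties.*

1. *Only part (i) of $(A_4)$ fails, and (6) is false. Such a model exists for every $d$ and all exponents $\alpha,\beta\in(\frac12,1]$, $a\in(0,1)$ with $ad\ge\alpha$.*
2. *Only part (ii) fails, and $\mathbb E[r_{\varphi_n}(x)^2]=\infty$ for all $n\ge2$.*
3. *Only part (iii) fails, and $\mathbb E[r_{\varphi_n}(x)^2]=\infty$ for all $n\ge1$.*

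In particular, Theorem 3.1 covers every triple $(\alpha,\beta,a)$ for which its conclusion holds for all admissible sequences and models.

## 5. Conclusion

Under $(A_1)$–$(A_3)$, the four expansions for the linearized error come from two recursions, each read at two scales. Under $(A_4)$ they carry over to the estimator, and conditional moments of order greater than two play no part. We have not treated the law of the iterated logarithm in [10], nor particular sequences on the boundary $ad=\alpha$ for which Theorem 3.1 might still hold.

## 6. Proofs

We omit the argument $x$ and write $r_n=r_{\varphi_n}(x)$ and $r=r_\varphi(x)$. Let $m_j(s)=\int\varphi(t)^jg(s,t)dt$, so that $m_0=f$ and $m_1=a_\varphi$. With
$$(U_{0,n},b_{0,n})=(f_n,\gamma_n),\qquad (U_{1,n},b_{1,n})=(a_{\varphi_n},\beta_n),$$
both lines of (1) read
$$U_{j,n}=(1-b_{j,n})U_{j,n-1}+b_{j,n}\varphi(Y_n)^jW_n. \tag{7}$$
We begin with a form of Chung's lemma.

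**Lemma 6.1.** *Let $(s_n)\in\mathcal{GS}(-\theta)$. Let $t_n\to0$ and $nt_n\to\lambda\in(0,\infty]$, with $\lambda>\theta$. If*
$$u_n=(1-t_n)u_{n-1}+y_n\qquad\text{and}\qquad \frac{y_n}{t_ns_n}\to\ell\in\mathbb R,$$
*then $u_n/s_n\to\ell/(1-\theta/\lambda)$.*

*Proof.* Put $\kappa=1-\theta/\lambda>0$ and $e_n=u_n/s_n-\ell/\kappa$. Since $(1-t_n)s_{n-1}/s_n=1-(\kappa+o(1))t_n$, we have
$$e_n=\big(1-(\kappa+o(1))t_n\big)e_{n-1}+o(t_n).$$
Given $\epsilon>0$, it follows that $|e_n|-\epsilon\le(1-\kappa t_n/2)(|e_{n-1}|-\epsilon)$ for large $n$. As $\sum t_n=\infty$, this gives $\limsup|e_n|\le\epsilon$. $\square$

*Proof.* (Proposition 3.1)

For $i,j\in\{0,1\}$, Taylor's formula and dominated convergence give
$$\mathbb E[\varphi(Y_n)^jW_n]=\int\mathbf K(u)m_j(x-h_nu)du=m_j(x)+h_n^2(Lm_j+o(1)),$$
$$h_n^d\,\mathbb E[\varphi(Y_n)^{i+j}W_n^2]=\int\mathbf K^2(u)m_{i+j}(x-h_nu)du=R(\mathbf K)m_{i+j}(x)+o(1).$$
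Set $B_{j,n}=\mathbb E[U_{j,n}]-m_j(x)$ and $C_{ij,n}=Cov(U_{i,n},U_{j,n})$. The $n$th observation is independent of the past, so (7) yields
$$B_{j,n}=(1-b_{j,n})B_{j,n-1}+b_{j,n}h_n^2\big(Lm_j+o(1)\big), \tag{8}$$
$$C_{ij,n}=(1-b_{i,n})(1-b_{j,n})C_{ij,n-1}+b_{i,n}b_{j,n}h_n^{-d}\big(R(\mathbf K)m_{i+j}(x)+o(1)\big). \tag{9}$$

Both recursions have the form of Lemma 6.1. In (8), $t_n=b_{j,n}$, and $\lambda>\rho$ by $(A_2)$. In (9), $t_n\sim b_{i,n}+b_{j,n}$, so $\lambda>2\rho$ and $|y_n|/t_n\le n^{-(\nu-ad)+o(1)}$. It remains to choose the scale.

- If $a\le a^*$, then $\rho=2a$. Taking $s_n=h_n^2$ in (8) gives $B_{1,n}/h_n^2\to La_\varphi/(1-2a\xi_\beta)$ and $B_{0,n}/h_n^2\to Lf/(1-2a\xi_\alpha)$.
- If $a>a^*$, then $\rho=(\nu-ad)/2<2a$. Taking $s_n=\sigma_n$ in (8) gives $\ell=0$, so $B_{j,n}=o(\sigma_n)$.
- If $a<a^*$, then $2\rho=4a<\nu-ad$. Taking $s_n=h_n^4$ in (9) gives $\ell=0$, so $C_{ij,n}=o(h_n^4)$.
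- If $a\ge a^*$, then $2\rho=\nu-ad$. Taking $s_n=\sigma_n^2$ in (9) gives
$$\frac{C_{ij,n}}{\sigma_n^2}\to R(\mathbf K)m_{i+j}(x)\,\omega_{ij},\qquad \omega_{ij}=\lim\frac{b_{i,n}b_{j,n}}{\eta_n(b_{i,n}+b_{j,n}-2\rho/n)}.$$

In the last case, $(\omega_{11},\omega_{01},\omega_{00})$ equals $(0,0,\frac12)$ if $\alpha<\beta$. If $\beta\le\alpha$, it equals
$$\Big(\frac1{2-2\rho\xi_\beta},\ \frac1{1+\xi_{\beta,\alpha}-2\rho\xi_\alpha},\ \frac{\xi_{\alpha,\beta}}{2-2\rho\xi_\alpha}\Big).$$
The proposition follows because, by (2),
$$\mathbb E[D_n]=\frac{B_{1,n}-rB_{0,n}}f,\qquad Var[D_n]=\frac{C_{11,n}-2rC_{01,n}+r^2C_{00,n}}{f^2}.\qquad\square$$

The scales $n^{-\theta}$ in (8) and $n^{-2\theta}$ in (9) also give
$$\|U_{j,n}-m_j(x)\|_2=o(n^{-\theta})\quad\text{and}\quad\|D_n\|_2=o(n^{-\theta})\qquad\text{for every }\theta<\rho. \tag{10}$$

In the next proof we use Bernstein's inequality [2, Chapter 2]. It states that if $S$ is a sum of independent variables with values in $[0,b]$, then for $t>0$,
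$$\mathbb P(|S-\mathbb ES|>t)\le2\exp\Big(-\frac{t^2}{2Var[S]+2bt/3}\Big).$$

*Proof.* (Proposition 3.2)

The positive constants $c,C$ below do not depend on $k$ or $n$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $(X_k,Y_k)$. By (7),
$$U_{j,n}=\sum_{k=1}^nw^{(j)}_{n,k}\varphi(Y_k)^jW_k,\qquad w^{(j)}_{n,k}=b_{j,k}\prod_{l=k+1}^n(1-b_{j,l}). \tag{11}$$
These weights are bounded, and $w^{(0)}_{n,k}>0$ by $(A_4)$(ii). Hence $f_n=0$ forces $W_1=\dots=W_n=0$, so $a_{\varphi_n}=r_nf_n$ always holds. With $\delta_n=1-f_n/f$, we obtain
$$D_n=(r_n-r)(1-\delta_n),\qquad \Delta_n:=r_n-r-D_n=(r_n-r)\delta_n .$$

By $(A_4)$(i), we can fix $\theta$ with $0<2\theta<\min\{2a,(\alpha-ad)/2\}$. Let $E_n=\{|\delta_n|>n^{-\theta}\}$. Outside $E_n$ we have $|\Delta_n|\le2n^{-\theta}|D_n|$ for large $n$, so (10) gives
$$\|\Delta_n\mathbf 1_{E_n^c}\|_2=O(n^{-\rho-\theta/2}).$$
It therefore suffices to show that $\|\Delta_n\mathbf 1_{E_n}\|_2$ decays faster than every power of $n$.

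**Probability of $E_n$.** The quantity $H_n=\max_{k\le n}w^{(0)}_{n,k}h_k^{-d}$ satisfies
$$H_n=\max\{(1-\gamma_n)H_{n-1},\ \gamma_nh_n^{-d}\}.$$
Both $\lim n\gamma_n$ and $\alpha-ad$ exceed $2\theta$. Hence $n^{2\theta}H_n\le\max\{(n-1)^{2\theta}H_{n-1},1\}$ for large $n$, and $H_n=O(n^{-2\theta})$. Moreover, $f_n$ does not depend on $(\beta_n)$, so (10) applied with $\beta_n=\gamma_n$ gives $\|f_n-f\|_2=O(n^{-2\theta})$.

Conditioning on $(X_k,Y_k)$ freezes one term of $f_n$. Thus, under $\mathbb P_k$, $f_n$ is a sum of independent variables in $[0,Cn^{-2\theta}]$, with mean within $Cn^{-2\theta}$ of $f$ and variance at most $Cn^{-4\theta}$. Bernstein's inequality with $t=fn^{-\theta}/2$ gives, for large $n$ and all $k\le n$,
$$\mathbb P_k(E_n)\le2\exp(-cn^{\theta}). \tag{12}$$

**Negative moment of $f_n$.** We have $\mathbb E[W_l]\to f$ and
$$\mathbb E[W_l]\le f/2+\|\mathbf K\|_\infty h_l^{-d}\,\mathbb P(W_l\ge f/2),$$
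so $\mathbb P(W_l\ge f/2)\ge ch_l^d$ for large $l$. Since $\gamma_l=o(h_l^d)$, the numbers
$$q_l=(1-\gamma_l)^{-4}\,\mathbb P(W_l<f/2),\qquad l\ge2,$$
are eventually at most $1$. All products of consecutive $q_l$ are therefore bounded by one constant.

Work on $\{W_k>0\}$, where $f_k\ge\gamma_kW_k>0$. For $l>k$, use $f_l\ge\gamma_lf/2$ if $W_l\ge f/2$, and $f_l\ge(1-\gamma_l)f_{l-1}$ otherwise. By independence,
$$\mathbb E_k[f_l^{-4}]\le q_l\,\mathbb E_k[f_{l-1}^{-4}]+(\gamma_lf/2)^{-4}.$$
Iterating from $k$ to $n$ and multiplying by $W_k^4\le Ch_k^{-4d}$, we get
$$\mathbb E_k[(W_k/f_n)^4]\le C\gamma_k^{-4}+Ch_k^{-4d}\sum_{l\le n}\gamma_l^{-4}\le Cn^C. \tag{13}$$

**Contribution of $E_n$.** Read $W_k/f_n$ as $0$ when $W_k=0$. By (12), (13) and the Cauchy–Schwarz inequality,
$$\mathbb E_k[(W_k/f_n)^2\mathbf 1_{E_n}]\le Cn^Ce^{-cn^\theta}\mathbf 1_{\{W_k>0\}}.$$
By (11), $|r_n|\le C\sum_{k\le n}|\varphi(Y_k)|W_k/f_n$ and $|\delta_n|\le1+CnH_n\le Cn$. The triangle inequality and $(A_4)$(iii) now give
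$$\|\Delta_n\mathbf 1_{E_n}\|_2\le Cn^Ce^{-cn^\theta}\Big(|r|+\sum_{k=1}^n\|\varphi(Y_k)\mathbf 1_{\{W_k>0\}}\|_2\Big)\le Cn^{C+1}e^{-cn^\theta}.\qquad\square$$

*Proof.* (Theorem 3.1)

The means of $r_n-r$ and $D_n$ differ by at most $\|\Delta_n\|_2=O(n^{-\rho-\varepsilon})$, and so do their standard deviations. In each of (3)–(6), the relevant scale, $h_n^2$ or $\sigma_n$, equals $n^{-\rho+o(1)}$. Proposition 3.1 therefore gives all four statements. $\square$

*Proof.* (Theorem 3.2)

Since $\sigma_n\to0$, the limits found for $B_{0,n}$ and $C_{00,n}$ show that $f_n\to f$ in probability. We have $r_n-r=D_nf/f_n$ on $\{f_n\ne0\}$, so it is enough to treat $D_n$.

In case (2), $a\le a^*$ and $\sigma_n=o(h_n^2)$. Proposition 3.1 then gives $h_n^{-2}D_n\to\mathbf M$ in $L^2$.

In case (1), $a\ge a^*$, with equality if $c>0$. By Proposition 3.1, the mean of $D_n/\sigma_n$ tends to $\sqrt c\,\mathbf M$ and its variance tends to $\mathbf\Sigma$. This settles the case $\mathbf\Sigma=0$. Otherwise, let $T_{j,n}$ be the sum of the third absolute moments of the terms in (11). Then
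$$T_{j,n}=|1-b_{j,n}|^3T_{j,n-1}+O(b_{j,n}^3h_n^{-2d}).$$
Here $t_n\sim3b_{j,n}$, $\lambda>3\rho$ and $y_n/t_n=O(\sigma_n^4)$. Lemma 6.1 gives $T_{j,n}=o(\sigma_n^3)$, so Lyapunov's central limit theorem applies to $D_n$. $\square$

*Proof.* (Proposition 4.1)

In (1) and (2), let $X$ and $Y$ be independent standard Gaussians, let $\varphi=\operatorname{sign}$, and let $\mathbf K$ have compact support. Then $a_\varphi=0$, $m_2=f$, and
$$\mathbb E[r_n^2\,|\,X_1,\dots,X_n]=\sum_{k=1}^n\big(w^{(1)}_{n,k}W_k/f_n\big)^2. \tag{14}$$
Also, $p_n=\mathbb P(W_n>0)$ lies in $(0,1)$ and is $O(h_n^d)$.

(1) Take $\beta_n=n^{-\beta}$, $\gamma_n=n^{-\alpha}$ and $h_n=n^{-a}/\ln(n+1)$. Then $h_n^d=o(\gamma_n)$ and $\mathbb E[r_n]=0$.

*Case $\beta=\alpha$.* Here $|r_n|\le1$, whereas the right side of (6) tends to infinity.

*Case $\beta<\alpha$.* By (14), $Var[r_n]\le S_n:=\sum_{k\le n}(w^{(1)}_{n,k}/w^{(0)}_{n,k})^2p_k$, and
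$$S_n=\Big(\frac{1-\beta_n}{1-\gamma_n}\Big)^2S_{n-1}+\Big(\frac{\beta_n}{\gamma_n}\Big)^2p_n.$$
Lemma 6.1 applies with $t_n\sim2\beta_n$, $\lambda=\infty$, $s_n=\sigma_n^2$ and $\ell=0$. Thus $Var[r_n]=o(\sigma_n^2)$, although $\mathbf\Sigma=R(\mathbf K)/(2f)>0$.

*Case $\alpha<\beta$.* Put $\Gamma_n=\sum_{l\le n}\gamma_l\sim n^{1-\alpha}/(1-\alpha)$. The event $\{W_1>0,\ W_2=\dots=W_n=0\}$ has probability $p_1\prod_{l=2}^n(1-p_l)=e^{-o(\Gamma_n)}$. On this event,
$$|r_n|=\prod_{l=2}^n\frac{1-\beta_l}{1-\gamma_l}=e^{(1+o(1))\Gamma_n}.$$
Hence $Var[r_n]$ grows faster than every power of $n$, contrary to (6).

(2) Take $d=1$, $\mathbf K(u)=(1-|u|)_+$, $h_n=n^{-1/5}$, $\beta_n=1/n$ and $\gamma_n=5/(2n)$. For $n\ge2$ we have $w^{(0)}_{n,1}<0<w^{(0)}_{n,2}$. The event that $W_k=0$ for all $3\le k\le n$ has positive probability and is independent of $(W_1,W_2)$. On this event, (14) equals
$$\frac{W_1^2+W_2^2}{n^2\big(w^{(0)}_{n,1}W_1+w^{(0)}_{n,2}W_2\big)^2}.$$
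On $(0,1)^2$, the pair $(W_1,W_2)$ has a density bounded away from zero, and the denominator vanishes on a line crossing this square. The expectation is therefore infinite.

(3) Take $d=1$, the Gaussian kernel, $h_n=n^{-1/5}$, $\beta_n=\gamma_n=1/n$ and $\varphi(y)=y$. Let
$$f(s)=\frac{c}{\sqrt{e+s^2}\,\ln^2(e+s^2)},\qquad \tau(s)=\exp\sqrt{\ln(e+s^2)},$$
and let $Y$ be $\mathcal N(0,\tau(s)^2)$ given $X=s$. Then $a_\varphi=0$ and $\tau^pf$ is bounded for every $p$, so the hypotheses of [10] hold. Given the $X_k$, the estimator is a convex combination of $n$ independent centered variables. Consequently, for every $t>0$,
$$\mathbb E[r_n^2]\ge n^{-1}\tau(t)^2\,\mathbb P(|X|>t)^n.$$
Since $\mathbb P(|X|>t)$ is of order $1/\ln t$, the right side tends to infinity with $t$. $\square$
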